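\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\be}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\js}{\mathcal{JS}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\Tr}{\mathbf{t}}
\newcommand{\Fa}{\mathbf{f}}
\newcommand{\Un}{\mathbf{u}}
\newcommand{\ptr}{\mathbf{T}}
\newcommand{\pfa}{\mathbf{F}}
\newcommand{\tild}{\mathord{\sim}}
\DeclareMathOperator{\pay}{pay}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\SV}{SV}
\DeclareMathOperator{\im}{Im}

\title{Solving Finite Justification Games by Backward Induction}
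\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Justification theory describes the semantics of non-monotonic logics in terms of explanations, and these explanations can be viewed as strategies in a two-player game. Marynissen, Bogaerts and Denecker showed that a finite justification game has an optimal pair of positional strategies if its branch evaluation is monotone and selective.

In this paper, we give a simpler proof of that theorem. We stop the game at the first repeated state and solve it by backward induction. Selectivity shows that the resulting strategies remain optimal in the full game. They need no memory at the initial state, and monotonicity allows us to make this one move permanent. Plays that start in a rule are read as starting in its head; we show that the theorem can fail at such states if the head is dropped.

For finite complementary systems whose branch evaluation is monotone, selective and respects negation, we also derive that supported values are consistent and are the same for graph-like and tree-like justifications.
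\end{abstract}

\section{Introduction}

Justification theory \cite{Den93,DBS15} gives a common account of logic programming and related formalisms. A fact is explained by a graph or a tree built from rules, and a \emph{branch evaluation} determines the quality of the explanation. One expects the best explanations of a fact and of its negation to have opposite truth values. This \emph{consistency property} does not always hold.

Marynissen, Bogaerts and Denecker \cite{MBD20} obtained a sufficient condition for it by associating a game with every justification system. Their main theorem states that a finite justification game with a \emph{monotone} and \emph{selective} branch evaluation has an optimal pair of positional strategies. Their proof adapts an induction on edges due to Gimbert and Zielonka \cite{GZ04}, which combines the solutions of two subgames into a solution of the whole game. The same scheme underlies more general results \cite{GZ05,GZ16,BLORV22}, and it is the simplest earlier proof of the theorem that we know.

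We return to an older idea, used by Ehrenfeucht and Mycielski \cite{EM79} for mean-payoff games and developed by Aminof and Rubin \cite{AR17}. If play stops at the first repeated state, then no decision is taken twice at the initial state, so an optimal strategy is positional \emph{there} for free. This paper contributes the following.
\begin{itemize}
\item We show that a finite game with a selective payoff has the same value as its stopped version, even if the payoff depends on finite prefixes.
\item We deduce the theorem of \cite{MBD20} by fixing the moves of a player one state at a time. The proof works for every finite game with a monotone and selective payoff in a totally ordered set.
\item We settle a convention that the theorem needs: a play starting in a rule must be read as starting in the head of that rule. Plays starting in defined facts are unaffected.
\item We derive consistency for finite complementary systems whose branch evaluation is monotone, selective and respects negation.
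\end{itemize}

The resulting proof uses selectivity once, in a graph without an opponent, and monotonicity once, to restart a strategy. It never compares or interleaves the solutions of two subgames, and each player's positional strategy is found without reference to a positional strategy of the other. Apart from backward induction on a finite tree, it relies on no outside result.

Several ingredients are borrowed. Stopping at a repetition and fixing the move at the initial state come from \cite{EM79,AR17}. Cutting a walk into loops (Lemma~\ref{lem:lasso}) and exchanging the tail of a play (Proposition~\ref{prop:fix}) are the ways in which \cite{GZ04,MBD20} also apply the two hypotheses. The step that we believe to be new is Proposition~\ref{prop:short}, which joins these ideas by applying the one-player argument to a strategy tree with back arcs. Proofs not given in the text are in Appendix~\ref{app}.

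\section{Justification systems}

We recall the notions that we need from \cite{MBD20}. A \emph{fact space} is a set $\F$ that contains the truth values $\Fa<\Un<\Tr$. It carries an involution $\tild$ with $\tild\Tr=\Fa$ whose only fixed point is $\Un$. We apply $\tild$ elementwise to sets and sequences.

\begin{definition}
A \emph{justification frame} consists of a fact space $\F$, a set $\F_d\subseteq\F\setminus\{\Tr,\Fa,\Un\}$ of \emph{defined} facts with $\tild\F_d=\F_d$, and a set of \emph{rules} $x\gets A$ with \emph{head} $x\in\F_d$ and non-empty \emph{body} $A\subseteq\F$. Every defined fact is the head of some rule. The other facts are \emph{open}.
\end{definition}

A \emph{path} is a sequence of facts in which each fact after the first lies in the body of a rule for its predecessor. A \emph{branch} is a path that starts in a defined fact and either is infinite or ends in an open fact. (Sequences that do not follow the rules play no part in this paper.) A \emph{branch evaluation} $\be$ maps branches to facts. It \emph{respects negation} if $\be(\tild b)=\tild\be(b)$ whenever $b$ and $\tild b$ are branches. A \emph{justification system} $\js$ is a frame together with a branch evaluation, and it is \emph{finite} if $\F$ is.

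An \emph{interpretation} is a map $\I\colon\F\to\{\Fa,\Un,\Tr\}$ that fixes the truth values and commutes with $\tild$. We fix one throughout and write
\[
\pay(b)=\I(\be(b)).
\]

\begin{definition}
A (locally complete) \emph{justification} is a directed graph with nodes labelled by facts, such that a node with an open label has no successors, and the successors of a node labelled $x\in\F_d$ carry exactly the labels in the body of some rule for $x$. It is \emph{graph-like} if all labels are distinct, and \emph{tree-like} if its underlying undirected graph is acyclic.

If $x\in\F_d$ occurs in a justification $J$, then $\val(J,x)$ is the least payoff of a branch of $J$ starting in $x$. The \emph{supported values} $\SV_g(x)$ and $\SV_t(x)$ are the maxima of $\val(J,x)$ over graph-like and tree-like justifications respectively.
\end{definition}

The rules for $x$ and $\tild x$ should fit together. A \emph{selection function} for $x$ picks one fact from the body of each rule for $x$. We use the following form of complementarity, which is equivalent to \cite[Definition~2.2]{MB22}.

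\begin{definition}\label{def:compl}
A frame is \emph{complementary} if for every $x\in\F_d$:
\begin{itemize}
\item[(C1)] for each selection function $f$ for $x$, there is a rule $\tild x\gets B$ with $B\subseteq\tild\im(f)$;
\item[(C2)] $A\cap\tild B\neq\emptyset$ for all rules $x\gets A$ and $\tild x\gets B$.
\end{itemize}
\end{definition}

It remains to state the two hypotheses of the theorem. A finite, possibly empty, sequence $p$ \emph{leads to} $x$ if $px$ is a path. A \emph{loop} at $x$ is a sequence that starts in $x$ and leads to $x$. For a set $M$ of loops, $M^*$ and $M^\omega$ are the sets of finite and of infinite concatenations of its elements.

\begin{definition}\label{def:ms}
The evaluation $\be$ is \emph{monotone} (with respect to $\I$) if, for all branches $b_1,b_2$ starting in the same fact $x$ and all $p$ leading to $x$,
\[
\pay(b_1)\le\pay(b_2)\quad\Longrightarrow\quad\pay(pb_1)\le\pay(pb_2).
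\]
It is \emph{selective} (with respect to $\I$) if the following holds for all $x\in\F_d$, all $p$ leading to $x$, all sets $M,N$ of loops at $x$ and all sets $K$ of branches starting in $x$. For every
\[
b\in p(M\cup N)^*K\;\cup\;p(M\cup N)^\omega
\]
there are $b_*,b^*\in pM^\omega\cup pN^\omega\cup pK$ with $\pay(b_*)\le\pay(b)\le\pay(b^*)$.
\end{definition}

Two examples from \cite{MBD20} have both properties. The \emph{supported} evaluation $\be_{\mathrm{sp}}$ returns the second element of a branch. The \emph{Kripke--Kleene} evaluation $\be_{\mathrm{KK}}$ returns the last element of a finite branch, and $\Un$ for an infinite one.

\section{Research question}

The proof in \cite{MBD20} divides the edges leaving a state into two sets and assumes that both resulting subgames have positional solutions. The owner of the state adopts the better solution. The opponent alternates between the two solutions, according to the edge last taken at that state, and four kinds of play are examined to verify this alternating strategy. Only one strategy of the resulting pair is positional, but the induction hypothesis asks for two. The construction is therefore repeated for the other player, and the two pairs are recombined.

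In that argument, the existence of a value and the positionality of both players are all established by one induction. This suggests the following question.

\medskip
\noindent\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}{%
\textbf{Research question:} can a finite game with a monotone and selective payoff be solved directly, so that memory can afterwards be removed for each player separately?}}
\medskip

\noindent Section~\ref{sec:main} answers it positively. We first fix our terminology for games.

\section{Games}

\begin{definition}
A \emph{game graph} is a directed graph in which every \emph{state} is owned by one of two players, $\ptr$ and $\pfa$. A state without outgoing edges is \emph{terminal}. A \emph{play} is a path that is infinite or ends in a terminal state. A \emph{game} is a game graph with a function $\pay$ from plays to a totally ordered set. It is \emph{finite} if its graph is.
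\end{definition}

Player $\ptr$ wants a high payoff and $\pfa$ a low one. A \emph{strategy} for a player selects an outgoing edge for every finite path that ends in a non-terminal state of that player. It is \emph{positional} if the edge depends only on that last state. A play is \emph{consistent} with a strategy if all moves of that player follow it. We write $\pay(s,\sigma,\tau)$ for the payoff of the play from $s$ consistent with strategies $\sigma$ for $\ptr$ and $\tau$ for $\pfa$.

\begin{definition}
A pair $(\sigma^*,\tau^*)$ is \emph{optimal} if, for all states $s$ and all strategies $\sigma$ and $\tau$,
\[
\pay(s,\sigma,\tau^*)\le\pay(s,\sigma^*,\tau^*)\le\pay(s,\sigma^*,\tau).
\]
A strategy for $\ptr$ (respectively $\pfa$) \emph{secures} $c$ from $s$ if every play from $s$ consistent with it pays at least (respectively at most) $c$. If both players can secure $c$ from $s$, then $c$ is the \emph{value} $v(s)$.
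\end{definition}

A state has at most one value, as one sees by playing the securing strategies against each other.

A payoff is \emph{monotone} or \emph{selective} if it satisfies Definition~\ref{def:ms} with states in place of (defined) facts and plays in place of branches. Both properties are preserved when the order is reversed, so the players have symmetric roles. They are also preserved when edges are deleted, provided that no new terminal state arises.

\section{Justification systems as games}

\begin{definition}
The \emph{justification game} $\game_{\js,\I}$ has the facts as states of $\ptr$, and one \emph{rule symbol} $r_{x\gets A}$ for each rule as states of $\pfa$. Its edges go from $x$ to $r_{x\gets A}$, and from $r_{x\gets A}$ to each $y\in A$.

For a sequence $\pi$ of states, $\beta(\pi)$ is obtained by erasing the defined facts and then replacing each rule symbol by its head. A play $\pi$ from a non-terminal state pays $\pay(\beta(\pi))$. The play consisting of one open fact $o$ pays $\I(o)$.
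\end{definition}

If $\pi$ starts in a defined fact, then $\beta(\pi)$ is simply $\pi$ without its rule symbols, which is the branch used in \cite{MBD20}. If $\pi$ starts in a rule symbol, then $\beta(\pi)$ begins with the head of that rule.

\begin{remark}
The head has to be kept, since otherwise the theorem can fail at rule symbols. Take $\be_{\mathrm{sp}}$ and the rules $x\gets\{y,z\}$, $y\gets\{\Tr\}$ and $z\gets\{\Fa\}$, with any rules for the complements. Let $\I(y)=\Fa$ and $\I(z)=\Tr$. In a play from $x$, player $\pfa$ must choose $y$. In a play from $r_{x\gets\{y,z\}}$ with the head dropped, the branches $y\,\Tr$ and $z\,\Fa$ pay $\Tr$ and $\Fa$, so $\pfa$ must choose $z$. No positional strategy does both. The applications in \cite{MBD20} concern only plays from defined facts, where the two readings agree.
\end{remark}

Definition~\ref{def:ms} speaks only of facts, whereas $\pfa$ moves at rule symbols. The map $\beta$ carries the hypotheses over to all states.

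\begin{proposition}\label{prop:transfer}
If $\be$ is monotone (respectively selective) with respect to $\I$, then the payoff of $\game_{\js,\I}$ is monotone (respectively selective).
\end{proposition}

\section{Positional strategies and consistency}\label{sec:main}

\paragraph{Stopping at the first repetition}
We start with a statement about a single graph. A walk is \emph{maximal} if it is infinite or ends in a node without outgoing arcs. A \emph{lasso} is a maximal walk that never leaves the same node along two different arcs.

\begin{lemma}\label{lem:lasso}
Consider a game with a selective payoff. Let $H$ be a finite directed graph with nodes labelled by states, such that every maximal walk spells a play; give the walk the payoff of that play. If all lassos from a node pay at least $c$, then so do all maximal walks from that node.
\end{lemma}

The \emph{short game} from $s$ is played as usual until a terminal state is reached or a state is repeated. In the first case it pays what the play pays. In the second case the path has the form $p\ell t$, with $\ell$ a loop at $t$, and the short game pays $\pay(p\ell^\omega)$. If the game graph is finite, the short game is a finite tree, and so it has a value by backward induction.

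\begin{proposition}\label{prop:short}
In a finite game with a selective payoff, every state $s$ has a value, namely that of the short game from $s$. If $s$ is not terminal, its owner can secure $v(s)$ from $s$ by a strategy that takes the same edge at every visit to $s$.
\end{proposition}

Intuitively, we close an optimal strategy tree of the short game into a graph by sending each repetition back to the earlier occurrence. The lassos of this graph are exactly the outcomes of the strategy in the short game, and only the root is labelled $s$.

\paragraph{Fixing one move}
The edge just found is good for plays that start in $s$. Monotonicity makes it good for all plays.

\begin{proposition}\label{prop:fix}
In a finite game with a monotone and selective payoff, every non-terminal state $s$ has an outgoing edge such that deleting the other edges leaving $s$ changes the value of no state.
\end{proposition}

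\begin{example}
Moves have to be fixed one after another. Take $\be_{\mathrm{KK}}$ and the rules $a\gets\{b\}$, $a\gets\{\Tr\}$, $b\gets\{a\}$ and $b\gets\{\Tr\}$. The rule $a\gets\{b\}$ is optimal in the short game from $a$, and $b\gets\{a\}$ is optimal in the one from $b$. Together, however, they give an infinite branch, which pays only $\Un$. Once $a\gets\{b\}$ has been fixed, the short game from $b$ selects $b\gets\{\Tr\}$.
\end{example}

\begin{theorem}\label{thm:main}
Every finite game with a monotone and selective payoff has an optimal pair of positional strategies. In particular, $\game_{\js,\I}$ has such a pair if it is finite and $\be$ is monotone and selective with respect to $\I$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:fix} successively to the non-terminal states of $\ptr$. The edges left at these states form a positional strategy $\sigma^*$, and the remaining plays are exactly those consistent with $\sigma^*$. The values have not changed and $\ptr$ has no other strategy left, so $\sigma^*$ secures $v(s)$ from every $s$. Starting again from the original game, we obtain $\tau^*$ for $\pfa$ in the same way. Thus
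\[
\pay(s,\sigma,\tau^*)\le v(s)\le\pay(s,\sigma^*,\tau)\qquad\text{for all }s,\sigma,\tau.
\]
Taking $\sigma=\sigma^*$ and $\tau=\tau^*$ gives $\pay(s,\sigma^*,\tau^*)=v(s)$, so the pair is optimal. The second statement follows by Proposition~\ref{prop:transfer}.
\end{proof}

\paragraph{Consequences for supported values}
A positional strategy for $\ptr$ is a graph-like justification, and one for $\pfa$ yields a graph-like justification of the complements. This gives the application for which the theorem was proved in \cite{MBD20}.

\begin{corollary}\label{cor}
Let $\js$ be finite and complementary in the sense of Definition~\ref{def:compl}. Suppose that $\be$ respects negation and is monotone and selective with respect to $\I$. Then for all $x\in\F_d$,
\[
\SV_g(x)=\SV_t(x)=\tild\SV_t(\tild x)=\tild\SV_g(\tild x)=v(x).
\]
\end{corollary}

\begin{remark}
In \cite{MBD20}, complementarity is phrased as closure under adding the rules $\tild x\gets\tild\im(f)$. Taken literally, this gives only (C1), which is not enough for the corollary. If $x$ and $\tild x$ both have the three bodies $\{\Tr\}$, $\{\Fa\}$ and $\{\Tr,\Fa\}$, then the frame is closed in this sense, but both facts have supported value $\Tr$ under $\be_{\mathrm{KK}}$. Theorem~\ref{thm:main} needs no form of complementarity.
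\end{remark}

\section{Conclusion}

We have proved the main theorem of \cite{MBD20} by solving a finite tree and then fixing one move at a time. The proof also shows what each hypothesis is for. In a finite game, selectivity alone gives the values and reduces them to backward induction. Monotonicity is needed only to make a move that is optimal from one state safe from all others. Finiteness is used in all three steps, and infinite systems remain outside the reach of this argument.

First-cycle games have been used before to prove positionality, for mean-payoff and parity games \cite{EM79,BSV04} and for general properties of cycles \cite{AR17}. In those works the stopped game is scored by its cycle alone. This does not suffice for an evaluation such as $\be_{\mathrm{sp}}$, for which the cycle can be irrelevant. \.Zyndul \cite{Zyn26} studies the complexity and memory requirements of stopped games that are scored by the whole finite path; our short game is instead scored by the infinite play that the path generates. Kozachinskiy \cite{Koz23} gives fixed-point and strategy-improvement alternatives to the induction on edges for continuous payoffs, a restriction that we do not need.

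\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
A terminal state has one play and no loops, so both conditions are trivial there. For any other state $s$, let $x$ be $s$ itself if $s$ is a fact, and its head if $s$ is a rule symbol. The map $\beta$ sends plays from $s$ to branches from $x$, loops at $s$ to loops at $x$, and sequences leading to $s$ to sequences leading to $x$. It also commutes with finite and infinite concatenation. Monotonicity therefore transfers directly. For selectivity, apply Definition~\ref{def:ms} to $\beta(p)$, $\beta(M)$, $\beta(N)$ and $\beta(K)$, and note that the two branches it provides lie in $\beta(pM^\omega\cup pN^\omega\cup pK)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lasso}]
Suppose that some maximal walk from the given node pays less than $c$. Choose such a walk $w$ that uses the fewest distinct arcs. It is not a lasso, so it leaves some node $n$ along two different arcs $e$ and $e'$.

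Cut $w$ just before each visit to $n$. This gives a prefix $p$, then loops at $n$, and possibly a final piece that never returns to $n$. Let $M$ consist of the loops that leave $n$ by $e$, let $N$ consist of the other loops, and let $K$ contain the final piece if there is one. By selectivity, applied to the labels, some walk in $pM^\omega\cup pN^\omega\cup pK$ also pays less than $c$. This walk is maximal, starts where $w$ does, and uses only arcs of $w$. But it omits $e$ or $e'$, contradicting the choice of $w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
Let $c$ be the value of the short game from $s$. By symmetry it suffices to show that $\ptr$ can secure $c$ from $s$ in the full game, always taking the same edge at $s$ if $s$ is a non-terminal state of $\ptr$.

Take a strategy for $\ptr$ that secures $c$ in the short game. The nodes of $H$ are the repetition-free paths from $s$ that follow this strategy, each labelled by its last state. For each node $q$, and each next state $t$ that the strategy allows after $q$, draw an arc
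\[
\text{from $q$ to }
\begin{cases}
qt & \text{if $t$ does not occur in $q$,}\\
\text{the prefix of $q$ ending in $t$} & \text{otherwise (a \emph{back arc}).}
\end{cases}
\]
The graph $H$ is finite. It offers one move at each non-terminal node of $\ptr$ and all moves at each node of $\pfa$. Tracking the play in $H$ from the root $s$ thus defines a strategy $\sigma$ for $\ptr$, whose plays from $s$ are those spelled by the maximal walks from the root. The root is the only node labelled $s$, so $\sigma$ never varies its move at $s$.

A lasso from the root descends the tree until it ends in a terminal state or takes a back arc. A back arc returns it to a node already visited, after which it repeats the same cycle forever. In either case its payoff is that of an outcome of the short game under the chosen strategy, and hence at least $c$. By Lemma~\ref{lem:lasso}, $\sigma$ secures $c$ from $s$.
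\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fix}]
By symmetry, assume that $\ptr$ owns $s$. By Proposition~\ref{prop:short}, every state $t$ has a value; let $\sigma_t$ be a strategy for $\ptr$ that secures $v(t)$ from $t$, with $\sigma_s$ always taking the same edge at $s$. Delete the other edges leaving $s$. Player $\pfa$ still secures $v(t)$ from $t$, since only the opponent has lost moves.

From $t$, let $\ptr$ follow $\sigma_t$ until the first visit to $s$, and then follow $\sigma_s$ as if the play had started there. This uses no deleted edge. A resulting play that avoids $s$ is consistent with $\sigma_t$, so it pays at least $v(t)$. Any other has the form $p\pi$, where $p$ avoids $s$ and $\pi$ is a play from $s$ consistent with $\sigma_s$.

In the original game, let $\pi'$ be the play from $s$ in which $\ptr$ continues with $\sigma_t$ after the history $ps$, while $\pfa$ uses a strategy securing $v(s)$ from $s$. Then $\pay(\pi')\le v(s)\le\pay(\pi)$. Since $p\pi'$ is consistent with $\sigma_t$, monotonicity gives
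\[
v(t)\le\pay(p\pi')\le\pay(p\pi).
\]
So $\ptr$ also still secures $v(t)$ from $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\sigma^*$ and $\tau^*$ from Theorem~\ref{thm:main}. The rules chosen by $\sigma^*$ form a graph-like justification whose branches from $x$ come from plays consistent with $\sigma^*$. Hence $v(x)\le\SV_g(x)$.

The strategy $\tau^*$ gives a selection function $f_y$ for every $y\in\F_d$. By (C1), choose for each $y$ a rule $\tild y\gets B$ with $B\subseteq\tild\im(f_y)$. These rules form a graph-like justification. Each of its branches from $\tild x$ is the complement of the branch of a play from $x$ consistent with $\tau^*$. As $\be$ respects negation, $\tild v(x)\le\SV_g(\tild x)$.

Unravelling a graph-like justification into a tree preserves its branches, so $\SV_g\le\SV_t$.

Finally, let $J$ and $J'$ be justifications containing $x$ and $\tild x$ respectively. As in \cite[Lemma~5.2]{MB22}, we walk through both at once. If the current nodes carry complementary defined facts, then by (C2) they have successors with complementary labels, and we move to these. This produces a branch $b$ of $J$ from $x$ such that $\tild b$ is a branch of $J'$. Hence $\val(J,x)\le\pay(b)=\tild\pay(\tild b)\le\tild\val(J',\tild x)$, and so $\SV_t(x)\le\tild\SV_t(\tild x)$. Altogether,
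\[
v(x)\le\SV_g(x)\le\SV_t(x)\le\tild\SV_t(\tild x)\le\tild\SV_g(\tild x)\le v(x).\qedhere
\]
\end{proof}

\end{document}
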